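# Optimal Perturbed Leaders for Online PCA at Every Horizon and Data Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\log^2(2nT)$, the best regret that follow-the-perturbed-leader can achieve in online PCA. The result holds for every dimension $n$, number of components $k$, horizon $T$ and bound $r$ on the trace of the instances. First, for gains and $k\le n/2$, the optimal regret is
$$\min\big\{\rho T,\ (\rho r)^{1/4}\sqrt{kT}+(\rho knT)^{1/3}\big\},\qquad \rho=\min(k,r).$$
Thus the long-run cost of using a perturbed leader depends on $r/k$, and the dimension enters only through a cube-root term. Next, for losses, which also cover the range $k>n/2$, the optimal regret is $\min\{k\tau,\ k^{3/4}n^{1/4}\sqrt\tau\}$ with $\tau=rT/n$. Here a factor $(n/k)^{1/4}$ is lost however long the horizon and however small the rank. One family of Wishart perturbations attains all these rates. The lower-bounds apply to every data-independent noise, and to every rotation-invariant noise, even one tuned from past data.

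## 1 Introduction

In online PCA, a learner repeatedly chooses a $k$-dimensional subspace of $\mathbb R^n$ and is rewarded with the variance it captures from the next instance. Matrix multiplicative weights has essentially optimal regret, but needs a full eigendecomposition in each round (Warmuth and Kuzmin, 2008). Hazan, Kale and Warmuth (2010) asked for a cheaper algorithm. The natural candidate is follow-the-perturbed-leader (Kalai and Vempala, 2005): add a random matrix to the data seen so far, and play the top $k$ eigenvectors.

Kotłowski and Warmuth (2015) analyzed this method with Gaussian noise and obtained bounds which exceed the minimax regret by powers of $n$. They asked which perturbation should be used, and whether any perturbation is close to optimal. We answer both questions for all values of the parameters.

### 1.1 Main contributions

The results are summarized below and stated precisely in Section 3.

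**– Gains.** We find the optimal regret of perturbed leaders on the whole scale between rank-one and full-rank instances, at every horizon. It is the sum of two terms. The first exceeds the minimax regret by the dimension-free factor $\max(1,r/k)^{1/4}$. The second grows like $(nT)^{1/3}$, and determines when a perturbed leader starts to learn and when it reaches its long-run rate.

**– Losses.** We also find the optimal regret when the instances are losses, as in variance minimization. The answer is different: low rank does not reduce the gap to the minimax regret.

**– Scope.** All upper-bounds come from one noise law with one scale parameter. The lower-bounds need no moment or density assumption. They allow time-varying noise and, for rotation-invariant noise, arbitrary adaptive tuning.

### 1.2 Literature overview

For rank-one gains, Gaussian noise gives regret $\widetilde O(n^{1/4}\sqrt{kT})$ (Dwork et al., 2014; Kotłowski and Warmuth, 2015). For full-rank gains, the latter paper proves $O(k\sqrt{nT})$, and Garber, Hazan and Ma (2015) obtain $\widetilde O(\sqrt{nT})$ for $k=1$ with a rank-one perturbation. The corresponding minimax rates are $\sqrt{kT}$ and $k\sqrt{T\log(n/k)}$ (Nie, Kotłowski and Warmuth, 2016). Kotłowski and Warmuth conjectured that rotation-invariant noise cannot improve their bounds. Theorem 1 gives the true rates, which are in general smaller. The cited works analyze particular noises and contain no lower-bound specific to the whole class of perturbed leaders.

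For $k=1$, fast algorithms with near-optimal regret were obtained by sketching a regularized leader (Allen-Zhu and Li, 2017; Carmon et al., 2019). See also the recent preprint *Nearly Optimal Online PCA with Linear Memory* (2026). These algorithms are not perturbed leaders, and do not settle what perturbation can achieve.

Our upper-bound starts from the smoothing decomposition of Abernethy et al. (2014) and uses Gordon's (1988) escape theorem. The idea of bounding a resolvent by comparing a Gaussian quadratic with its gradient is due to Aizenman et al. (2017). We apply it conditionally on an eigenvector, through the Kac–Rice formula. Our lower-bound uses the transportation method of Marton and Talagrand, in the spirit of Milman's proof of Dvoretzky's theorem.

## 2 Preliminaries

**Notations.** The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$, and $h(M):=\sum_{i\le k}\lambda_i(M)$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto $V$ is $P_V$. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants. Throughout, $r\in\{1,\dots,n\}$ and
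$$\rho:=\min(k,r),\qquad \tau:=rT/n,\qquad \Lambda:=\log(2nT).$$

### 2.1 Online PCA with gains or losses

Symmetric matrices $G_1,\dots,G_T$ are fixed in advance, and $Y_t:=G_1+\dots+G_t$. In round $t$, the learner picks a rank-$k$ orthogonal projector $X_t$ and then observes $G_t$. Its regret is
$$\mathrm{Reg}:=h(Y_T)-\mathbb E\sum_{t\le T}\langle X_t,G_t\rangle .$$
Let $\mathcal G_r:=\{G:0\preceq G\preceq I,\ \operatorname{tr}G\le r\}$. In the *gain problem* $G_t\in\mathcal G_r$, and in the *loss problem* $-G_t\in\mathcal G_r$. Ordinary PCA of unit vectors has $r=1$. The setting of Hazan, Kale and Warmuth is the loss problem with $k=1$ and $r=n$.

The map $X\mapsto I-X$ exchanges gains with losses and $k$ with $n-k$. It preserves the regret and the class of algorithms defined next. We therefore assume $k\le n/2$, without loss of generality.

### 2.2 Perturbed leaders

A *leader* of $M$ is a rank-$k$ projector maximizing $\langle X,M\rangle$. Ties are broken uniformly at random. A random symmetric matrix is *invariant* if its law is unchanged by orthogonal conjugation.

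**Definition 1 (Perturbed leader).** A perturbed leader plays a leader of $Y_{t-1}+Z_t$, where the symmetric noise $Z_t$ is of one of two kinds.

- *Oblivious:* its law is arbitrary and may depend on $t,n,k,r,T$, but not on the instances.
- *Isotropic:* it is invariant conditionally on the past, and may otherwise depend on the past in any way.

We denote by $\mathrm{PL}^+$ and $\mathrm{PL}^-$ the infimum over perturbed leaders of the worst-case regret, for gains and for losses respectively.

## 3 Summary of main results

**High-level overview.** Noise must be strong in the directions which compete for the lead, and is wasted elsewhere. The learner does not know how many directions compete, so we subtract Wishart matrices of all ranks at once. If about $d$ directions compete, the leader cannot avoid the component whose rank is somewhat larger than $d$, and this component stabilizes it. With gains, keeping many directions in competition uses up the adversary's trace budget. With losses it does not, because untouched directions stay in the lead.

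Conversely, a noise which leaves the leader close to a random $2k$-dimensional subspace must be nearly scalar on that subspace. The leader is then unstable inside it.

### 3.1 Harmonic Wishart noise

**Definition 2.** Let $N:=\lceil24(n+\Lambda)\rceil$, and let $\Gamma\in\mathbb R^{n\times N}$ have independent standard Gaussian columns $\gamma_j$. The harmonic Wishart noise of scale $\sigma>0$ is $Z_t=-W$, where
$$W:=\sum_{j=1}^N\frac{\sigma}{k+j}\,\gamma_j\gamma_j^\top=\Gamma D\Gamma^\top,\qquad D:=\operatorname{diag}\Big(\frac{\sigma}{k+j}\Big)_{j\le N}.$$

Its law is data-independent and invariant. The matrix can be drawn once, after which each round costs one top-$k$ eigenvector computation.

### 3.2 The optimal rates

Define
$$R^+:=\min\big\{\rho T,\ (\rho r)^{1/4}\sqrt{kT}+(\rho knT)^{1/3}\big\},\qquad R^-:=\min\big\{k\tau,\ k^{3/4}n^{1/4}\sqrt\tau\big\}.$$

**Theorem 1.** *For all $1\le k\le n/2$, $1\le r\le n$ and $T\ge1$,*
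$$cR^\pm\le \mathrm{PL}^\pm\le C\Lambda^2R^\pm .$$

This is the combination of Theorems 2, 3 and 4 below.

**Some consequences.** We ignore logarithmic factors in this paragraph. For unit vectors, the best perturbed leader passes through three phases:

| Horizon | Optimal regret of a perturbed leader |
|---|---|
| $T\le\sqrt{kn}$ | $T$ |
| $\sqrt{kn}\le T\le n^2/k$ | $(knT)^{1/3}$ |
| $T\ge n^2/k$ | $\sqrt{kT}$ |

An unrestricted learner reaches $\sqrt{kT}$ already at $T=k$. For general gains, the dimension stops mattering at $T\asymp n^2\sqrt\rho/(kr^{3/2})$, and the ratio to the minimax regret is then $\max(1,r/k)^{1/4}$. For losses, the ratio is $(n/k)^{1/4}$ for every $r$, as soon as $\tau\ge\sqrt{n/k}$.

## 4 Results for gains

### 4.1 Warm-up: Unrestricted learners

The following benchmark comes from a standard argument, given in Appendix A.

**Proposition 1.** *Every learner has worst-case regret $\gtrsim\min\{\rho T,\sqrt{\rho kT}\}$ for gains, and $\gtrsim\min\{k\tau,k\sqrt\tau\}$ for losses.*

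Up to logarithms, these rates are attained by gradient descent, matrix multiplicative weights or uniformly random play, depending on the regime (Warmuth and Kuzmin, 2008; Nie et al., 2016).

### 4.2 Main upper-bound

**Theorem 2.** *In the gain problem, harmonic Wishart noise of scale $\sigma\ge1$ satisfies*
$$\mathrm{Reg}\lesssim\Lambda^2\Big(k\sigma+\sqrt{(k+\rho T/\sigma)(n+rT/\sigma)}\Big).\tag{1}$$
*In particular, $\sigma=R^+/k$ gives $\mathrm{Reg}\lesssim\Lambda^2R^+$.*

The proof is in Appendix B.

### 4.3 A matching lower-bound

**Theorem 3.** *Every perturbed leader has regret $\gtrsim R^+$ on some sequence of gains in $\mathcal G_r$, each of rank at most $r$.*

The proof is in Appendix C.

**Remark 1.** Since the hard instances have rank at most $r$, Theorem 1 is unchanged if the trace constraint is replaced by a rank constraint.

## 5 Results for losses

**Theorem 4.** *In the loss problem:*

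*(A) Harmonic Wishart noise of a suitable scale satisfies $\mathrm{Reg}\lesssim\Lambda^2R^-$.*

*(B) Every perturbed leader has regret $\gtrsim R^-$ on some sequence of losses in $\mathcal G_r$, each of rank at most $r$.*

The two parts are proved in Appendices B.4 and C.4. For example, variance minimization of unit vectors ($k=r=1$) has minimax regret $\widetilde\Theta(\sqrt{T/n})$ for large $T$. The best perturbed leader has regret $\widetilde\Theta(n^{-1/4}\sqrt T)$.

## 6 Concluding remarks

We have characterized the regret of perturbed leaders for online PCA in all four parameters, for gains and for losses. The lower-bounds show that a better perturbation must both depend on the data and break rotational symmetry. Two questions remain. We have not determined the logarithmic factors, and our choice of $\sigma$ uses the values of $r$ and $T$.

# Appendix

## A Standard tools

**Fact 1 (Gordon, 1985, 1988).** Let $u\ge0$. Each of the following holds with probability at least $1-e^{-u^2/2}$.

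(i) For a fixed projector $P$ of rank $m$, $\ \|P\Gamma D^{1/2}\|\le\sqrt{\operatorname{tr}D}+(\sqrt m+u)\sqrt{\|D\|}$.

(ii) Let $\Gamma_s$ consist of the first $s$ columns of $\Gamma$. All $v$ in a fixed closed set of unit vectors of Gaussian width at most $\omega$ satisfy $\|\Gamma_s^\top v\|\ge\sqrt s-1-\omega-u$.

**Fact 2 (Hermite expansion and hypercontractivity).** A polynomial $S$ of degree at most two in a standard Gaussian vector satisfies $\mathbb E\|\nabla S\|^2\le2\,\mathbb ES^2\le C(\mathbb E|S|)^2$.

**Fact 3 (Kac–Rice, in coarea form; see Blum et al., 1998, Chapter 13).** Let $\Psi(\Gamma,\cdot)$ be a tangent vector field on the unit sphere, smooth in both arguments, with $\Gamma$ in an open subset of a Euclidean space. Suppose $\partial_\Gamma\Psi$ is onto at every zero. Then, for Borel $\psi\ge0$,
$$\int\sum_{x:\Psi(\Gamma,x)=0}\psi(\Gamma,x)\,d\Gamma=\iint\psi\,|\det\partial_x\Psi|\,\delta_0(\Psi)\,d\Gamma\,dx .$$
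Here $\delta_0(\Psi)d\Gamma$ is surface measure on $\{\Psi(\cdot,x)=0\}$ divided by the normal Jacobian of $\Psi(\cdot,x)$.

**Fact 4 (Transportation inequality).** Let $j<m$ and $m\ge3$. A random orthonormal $j$-frame $U_1$ in $\mathbb R^m$, with relative entropy at most $\mathcal K$ from the uniform law, can be coupled with a uniform frame $U_2$ so that $\mathbb E\|U_1-U_2\|_F^2\le C\mathcal K/m$.

Fact 4 follows from the log-Sobolev inequality on $SO(m)$ (Meckes, 2019, Chapter 5) and the theorem of Otto and Villani (2000), by keeping the first $j$ columns.

**Proof of Proposition 1.** Let the instances be independent projectors onto uniformly random $p$-subsets of the first $m$ coordinates. Take $(m,p)=(2k,\rho)$ for gains, and $(m,p)=(n,\min(r,\lfloor n/2\rfloor))$ for losses. In expectation, a learner gains at most $kpT/m$ in the first case and loses exactly $kpT/m$ in the second.

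Fix $k$ disjoint pairs among these coordinates, and compare with the better coordinate of each pair. The expected regret is at least $\frac k2\mathbb E|S|$, where $S$ is the difference between the counts in one pair. It is a sum of $T$ independent symmetric $\{0,\pm1\}$ variables, with $v:=\mathbb ES^2\ge pT/m$ and $\mathbb ES^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|S|\ge v/\sqrt{1+3v}\ge\frac12\min(v,\sqrt v)$. ∎

## B Proofs of the upper-bounds

### B.1 Reduction to eigenvalue gaps

For $z\in[t-1,t]$, let $M(z):=Y_{t-1}+(z-t+1)G_t-W$, with eigenvalues $\lambda_i(z)$ and unit eigenvectors $x_i(z)$. Put
$$B_t:=h(M(t))-h(M(t-1))-\langle X_t,G_t\rangle\in[0,k].$$
We have $h(M(0))\le0$. Jensen's inequality gives $\mathbb Eh(M(T))\ge h(Y_T)-k\operatorname{tr}D$, and $\operatorname{tr}D\le\sigma\log(1+N)\lesssim\sigma\Lambda$. Telescoping,
$$\mathrm{Reg}\le Ck\sigma\Lambda+\sum_t\mathbb EB_t.\tag{2}$$

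Since $N\ge n$, the matrix $W$ has a density. Symmetric matrices with a repeated eigenvalue have codimension two, so almost surely every $M(z)$ has simple spectrum. The first and second variation formulas then give $\lambda_i'=x_i^\top G_tx_i$ and
$$B_t\le2\int_{t-1}^t\sum_{i\le k}F_i\,dz,\qquad F_i:=\sum_{j>k}\frac{(x_i^\top G_tx_j)^2}{\lambda_i-\lambda_j}.\tag{3}$$
Because $0\preceq\pm G_t\preceq I$, we have $\|G_tx_i\|^2\le|\lambda_i'|$. Call an index $i\le k$ *near* if $\lambda_i-\lambda_{k+1}\le\sigma$. Every other index $i\le k$ satisfies
$$F_i\le|\lambda_i'|/\sigma.\tag{4}$$

### B.2 Auxiliary lemmas

Fix symmetric matrices $Y,G$, an interval $\mathcal I$ and $0<\alpha\le\sigma$. Let $M=Y-W$, and define $F_i$ as in (3) with $G$ in place of $G_t$.

**Condition 1 (Approximate eigenvectors feel the noise).** If $\lambda\in\mathcal I$ and $\|(\lambda-M)v\|\le\sigma\|v\|$, then $\|D\Gamma^\top v\|\ge\alpha\|v\|$.

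**Lemma 1 (Stability).** *If $\mathcal E$ is the event that Condition 1 holds, then*
$$\mathbb E\Big[1_{\mathcal E}\sum_{i\text{ near}}1_{\lambda_i\in\mathcal I}F_i\Big]\le\frac C\alpha\,\mathbb E\sum_{i\le k+1}\frac{1_{\lambda_i\in\mathcal I}\|Gx_i\|^2}{\sqrt{k+2-i}}.$$

*Proof.* **Step 1: conditioning on an eigenvector.** Define a finite measure $\mu$ on pairs $(\Gamma,x)$ by $\mu(\psi)=\mathbb E\sum_x\psi(\Gamma,x)$, the sum running over the unit eigenvectors of $M$.

For each unit vector $x$, choose measurably a unit vector $w\perp x$ with $Gx\in\operatorname{span}(x,w)$. In this proof, a subscript $\perp$ denotes projection or compression to $x^\perp$, and a prime denotes the same for $\{x,w\}^\perp$. For fixed $x$, the three pieces
$$a:=\Gamma^\top x,\qquad \xi:=\Gamma^\top w,\qquad \Gamma'$$
are independent and standard Gaussian. The value $\lambda:=x^\top Mx=x^\top Yx-a^\top Da$ depends only on $x$ and $a$.

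The eigenvectors are the zeros of $\Psi=(Mx)_\perp=(Yx)_\perp-\Gamma_\perp Da$. We apply Fact 3 on the set where $\Gamma$ has rank $n$. There $Da\ne0$, so $\partial_\Gamma\Psi$ is onto. At a zero, $\partial_x\Psi=M_\perp-\lambda$. Hence
$$\mu(\psi)=\int\mathbb E_a\Big[\varphi_{x,a}\ \mathbb E\big(\psi\,|\det(\lambda-M_\perp)|\ \big|\ a,\Psi=0\big)\Big]dx,$$
where $\varphi_{x,a}$ is the density at $0$ of the Gaussian vector $\Psi$ given $a$.

Under this conditioning, $\xi$ and $\Gamma'$ remain independent, and $\xi$ is standard Gaussian on the hyperplane
$$\mathcal H:=\{\xi:\xi^\top Da=w^\top Yx\}.$$
Write $\mathbb E_0$ for expectation under this law of $\xi$.

The determinant $\det(\lambda-M')$ is a polynomial in $\Gamma'$. It does not vanish identically under the conditioning, since the free part of $\Gamma'$ can be taken large and of full row rank. So it is almost surely nonzero, and
$$\det(\lambda-M_\perp)=\det(\lambda-M')\,S(\xi),\qquad S:=\lambda-w^\top Mw-g^\top(\lambda-M')^{-1}g,$$
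where $g:=(Mw)'=(Yw)'-\Gamma'D\xi$. The function $S$ has degree at most two in $\xi$.

Call $(x,a,\Gamma')$ a *fibre*. We have shown that, under $\mu$, the conditional law of $\xi$ on a fibre is the Gaussian on $\mathcal H$ reweighted by $|S|/\mathbb E_0|S|$.

On a fibre, $x$, $\lambda$ and $M'$ are fixed. Let $\nu$ be the number of eigenvalues of $M'$ above $\lambda$, and put $\ell:=k-\nu$. By interlacing, the index $i$ with $\lambda_i=\lambda$ lies in $\{\nu+1,\nu+2\}$. Let $\mathcal A$ be the event that $\mathcal E$ holds, the spectrum is simple, $i$ is near and $\lambda\in\mathcal I$. On $\mathcal A$,
$$F_i\le\|Gx\|^2\widehat F,\qquad \widehat F:=\sum_{j>k}\frac{(w^\top x_j)^2}{\lambda-\lambda_j}\le\Big(\sum_{j>k}\frac{(w^\top x_j)^2}{(\lambda-\lambda_j)^2}\Big)^{1/2}.\tag{5}$$

A fibre which meets $\mathcal A$ has $\lambda\in\mathcal I$ and $\ell\ge1$. Throughout such a fibre, $i\le k+1$ and $\ell\ge(k+2-i)/2$. It therefore suffices to prove, on these fibres, that
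$$\mathbb E_0\big[|S|1_{\mathcal A}\widehat F\big]\le\frac{C}{\alpha\sqrt\ell}\,\mathbb E_0|S|.\tag{6}$$

**Step 2: the case $\ell\le4$.** Let $\zeta:=(\lambda-M_\perp)^{-1}w\in x^\perp$. Then $\widehat F\le\|\zeta\|$ by (5), and $1/S=w^\top\zeta$. A change $d\xi$ changes $\Gamma$ by $w\,d\xi^\top$. Differentiating the inverse gives $dS=2S\,d\xi^\top D\Gamma^\top\zeta$. The normal to $\mathcal H$ is $D\Gamma^\top x$, so the gradient along $\mathcal H$ satisfies
$$\|\nabla S\|=2|S|\min_{u\in\mathbb R}\|D\Gamma^\top(\zeta-ux)\|.$$
Now $(\lambda-M)(\zeta-ux)=w$ and $\|\zeta-ux\|\ge\|\zeta\|$. If $\|\zeta\|\ge1/\sigma$, Condition 1 therefore gives $\|\nabla S\|\ge2\alpha|S|\|\zeta\|$. In all cases, on $\mathcal A$,
$$|S|\widehat F\le|S|/\sigma+\|\nabla S\|/(2\alpha).$$
Fact 2 and $\alpha\le\sigma$ give (6).

**Step 3: the case $\ell\ge5$.** Let $(\mu_l,e_l)$ be the eigenpairs of $M'$ in decreasing order. Let $Q$ project onto the $\ell-1$ vectors $e_{\nu+1},\dots,e_{k-1}$. On $\mathcal A$, the $k$-th eigenvalue of $M_\perp$ is $\lambda_{k+1}$, so interlacing gives
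$$\lambda-\sigma\le\lambda_{k+1}\le\mu_l<\lambda\qquad(\nu<l<k).\tag{7}$$
Put $g_l=g^\top e_l$. From $Me_l=\mu_le_l+g_lw$ we get $(\lambda_j-\mu_l)\,e_l^\top x_j=g_l\,w^\top x_j$. For $j>k$ with $w^\top x_j\ne0$, it follows that
$$|(Qg)^\top x_j|=|w^\top x_j|\sum_{\nu<l<k,\ g_l\ne0}\frac{g_l^2}{\mu_l-\lambda_j}\ \ge\ \frac{|w^\top x_j|\,\|Qg\|^2}{\lambda-\lambda_j}.$$
Square and sum over $j$. Bessel's inequality and (5) give $\widehat F\le1/\|Qg\|$ on $\mathcal A$.

Under $\mathbb E_0$ the vector $g$ is Gaussian. For $v\perp x,w$,
$$\operatorname{Var}(v^\top g)=\min_u\|D\Gamma^\top(v-ux)\|^2,$$
a quantity which is constant on the fibre. Fix one point of the fibre in $\mathcal A$, and let $g^\circ$ be the value of $g$ there. At that point, by (7), each $v\in\operatorname{range}Q$ orthogonal to $g^\circ$ satisfies
$$\|(\lambda-M)(v-ux)\|=\|(\lambda-M')v\|\le\sigma\|v-ux\|.$$
By Condition 1, the covariance of $g$ is thus at least $\alpha^2I$ on an $(\ell-2)$-dimensional subspace of $\operatorname{range}Q$. The projection of $g$ onto this subspace is distributed as $\alpha$ times a standard Gaussian plus an independent vector. A shift only increases a chi-squared variable stochastically, so
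$$\mathbb E_0\|Qg\|^{-2}\le\frac1{\alpha^2(\ell-4)}.$$
Cauchy–Schwarz and Fact 2 give (6). ∎

The next lemma verifies Condition 1. For a symmetric $Y$ and an integer $e$, define the effective number of competing directions
$$d(Y,e):=\sum_{i=1}^n\frac1{1+(e-\lambda_i(Y)/\sigma)_+}.$$

**Lemma 2.** *Let $L:=C_0\Lambda\ge4$ for a large enough constant $C_0$, and let $e=\lfloor\lambda_k(Y)/\sigma\rfloor$. With probability at least $1-1/(nT)$:*

*(i) $\lambda_k(Y-W)\ge(e-L)\sigma$;*

*(ii) if $\lambda\ge(e-L)\sigma$, $\|v\|=1$ and $\|(\lambda-Y+W)v\|\le2\sigma$, then $\|D\Gamma^\top v\|\ge c\sigma/\sqrt{\Lambda\, d(Y,e)}$.*

*Proof.* Work in an eigenbasis of $Y$, and let $P$ project onto its first $k$ vectors. Fact 1(i) with $u=\sqrt{2\Lambda}$ gives $\|PWP\|\le L\sigma$, except with probability $1/(2nT)$. Part (i) follows from the Courant–Fischer formula.

For (ii), write $v_+=Pv$ and $v_-=v-v_+$. Since $W\succeq0$, we have $-v_-^\top Wv\le\frac14v_+^\top Wv_+$. Hence
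$$v_-^\top(\lambda-Y)v_-=v_-^\top(\lambda-Y+W)v-v_-^\top Wv\le2\sigma+L\sigma/4.$$
Using the lower bound on $\lambda$, we obtain
$$\sum_{i>k}\big(e+1-\lambda_i(Y)/\sigma\big)v_i^2\le(L+1)+2+L/4\le2L.$$
All terms on the left are nonnegative, and $\lambda_i(Y)\ge e\sigma$ for $i\le k$. So $v$ lies in the fixed ellipsoid
$$\sum_i\big(1+(e-\lambda_i(Y)/\sigma)_+\big)v_i^2\le3L.$$
The unit vectors of this ellipsoid have Gaussian width at most $\omega$, where $\omega^2:=\min\{n,3L\,d(Y,e)\}\ge k$.

Take $s=\lceil24(\omega^2+\Lambda)\rceil$, so that $k\le s\le N$ and $s\lesssim\Lambda\,d(Y,e)$. By Fact 1(ii), all these vectors satisfy $\|\Gamma_s^\top v\|\ge\sqrt s/2$, except with probability $1/(2nT)$. The first $s$ entries of $D$ are at least $\sigma/(2s)$, so $\|D\Gamma^\top v\|\ge\sigma/(4\sqrt s)$. ∎

### B.3 Proof of Theorem 2

Assign round $t$ to the *epoch* $e=\lfloor\lambda_k(Y_{t-1})/\sigma\rfloor$. Since $k\lambda_k(Y_T)\le h(Y_T)\le\rho T$, we have $0\le e\le\rho T/(k\sigma)$. Put
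$$\mathcal I_e:=[(e-L)\sigma,(e+3)\sigma],\qquad d_e:=d(Y_T,e)\ge d(Y_{t-1},e).$$

Apply Lemma 2 to $Y_{t-1}$, and let $z\in[t-1,t]$. We have $0\preceq M(z)-(Y_{t-1}-W)\preceq\sigma I$. So on the event of Lemma 2, the matrix $M(z)$ satisfies Condition 1 on $\mathcal I_e$ with $\alpha=c\sigma/\sqrt{\Lambda d_e}$.

On the same event, every near eigenvalue lies in $\mathcal I_e$. The lower end follows from Lemma 2(i), and the upper end from $\lambda_{k+1}(z)\le\lambda_k(Y_{t-1})+1$.

Off the event we use $B_t\le k$. Combining (3), (4), Lemma 1 and $\sum_{i\le k}\lambda_i'\le\rho$,
$$\mathbb EB_t\le\frac{k}{nT}+\frac{2\rho}\sigma+\frac{C\sqrt{\Lambda d_e}}{\sigma}\sum_{i\le k+1}\frac1{\sqrt{k+2-i}}\ \mathbb E\int_{t-1}^t1_{\lambda_i\in\mathcal I_e}\lambda_i'\,dz.$$
Each $\lambda_i$ is nondecreasing. For each $i$, the integrals over the rounds of one epoch therefore sum to at most $|\mathcal I_e|\lesssim\Lambda\sigma$. Thus
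$$\sum_t\mathbb EB_t\lesssim1+\frac{\rho T}\sigma+\Lambda^{3/2}\sum_e\sqrt{kd_e}.$$

It remains to use the trace budget. Summing a harmonic series for each eigenvalue of $Y_T$,
$$\sum_ed_e\le\sum_{i=1}^n\Big(\frac{\lambda_i(Y_T)}\sigma+C\Lambda\Big)\le\frac{rT}\sigma+Cn\Lambda.$$
There are at most $1+\rho T/(k\sigma)$ epochs. Cauchy–Schwarz and (2) now give (1).

If $R^+=\rho T$, the last claim of the theorem holds for any learner. Otherwise $\sqrt{\rho kT}\le R^+<\rho T$. Then $\sigma=R^+/k$ satisfies $\sigma\ge1$ and $k\le\rho T/\sigma$. The square root in (1) is at most a constant times
$$\sqrt{\rho knT/R^+}+\sqrt{\rho r}\,kT/R^+\le2R^+.\qquad∎$$

### B.4 Proof of Theorem 4(A)

By Fact 1(ii) for the whole sphere, Condition 1 holds with $\mathcal I=\mathbb R$ and $\alpha=\sigma/(4\sqrt N)$, except with probability $1/(2nT)$.

The eigenvalues are now nonincreasing, and $\lambda_i(0)\le0$. The trace bound gives $\lambda_{k+1}(Y_T)\ge-rT/(n-k)\ge-2\tau$. Integrating Fact 1(i) for the top $k+1$ eigenvectors of $Y_T$,
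$$\mathbb E\int_0^T|\lambda_i'|\,dz\le-\mathbb E\lambda_{k+1}(T)\le2\tau+C\Lambda\sigma\qquad(i\le k+1).$$
Hence (2), (3), (4) and Lemma 1 give
$$\mathrm{Reg}\lesssim k\sigma\Lambda+\sqrt{kN}\,(\tau/\sigma+\Lambda).$$
If $\tau\ge\sqrt{n/k}$, then $R^-=k^{3/4}n^{1/4}\sqrt\tau\ge\sqrt{kn}$. Taking $\sigma=R^-/k$ and using $N\lesssim n\Lambda$ proves the claim.

Otherwise $R^-=k\tau$. As $\sigma\to\infty$, the leader of $Y-W$ converges almost surely, uniformly over $\|Y\|\le T$, to the leader of $-W/\sigma$. The latter has mean $(k/n)I$. For large $\sigma$, the expected total loss, and hence the regret, is therefore at most $2k\tau$. ∎

## C Proofs of the lower-bounds

### C.1 Symmetrization and a separation lemma

The adversary conjugates its whole sequence by an independent Haar orthogonal matrix $Q$. In the adversary's coordinates, the noise becomes $Q^\top Z_tQ$. For both kinds of noise in Definition 1, this matrix is invariant given the past instances in those coordinates. It therefore suffices to treat invariant noise.

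For invariant $Z$, let $\bar X(Y)$ be the expected leader of $Y+Z$. Then
$$\bar X(Y)=p(Y)\quad\text{for a nondecreasing }p:\operatorname{spec}(Y)\to[0,1].\tag{8}$$
Indeed, $\bar X$ commutes with orthogonal conjugation, so $\bar X(Y)$ acts as a scalar on each eigenspace of $Y$. Optimality of leaders gives $\langle\bar X(Y)-\bar X(\tilde Y),Y-\tilde Y\rangle\ge0$. Taking $\tilde Y$ to be $Y$ with two eigenvectors swapped shows that $p$ is nondecreasing.

Fix subspaces $V\subset E$ of dimensions $2k$ and $m$. Let $U_0=(u_1,\dots,u_k,u_1',\dots,u_k')$ be an orthonormal basis of $V$, and $J=\operatorname{diag}(I_k,-I_k)$. Define
$$\delta:=1-\langle\bar X,P_V\rangle/k,\qquad\kappa:=\langle\bar X,U_0JU_0^\top\rangle/k.$$
Thus $\delta$ is the fraction of the leader outside $V$, and $\kappa$ is its preference for the $u_i$ over the $u_i'$.

**Lemma 3 (Separation).** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. Let $k\le c_1m$, $\delta_0\in(0,\frac12]$, $\Theta\ge0$, and*
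$$b:=\Big\lceil C_1\Big(1+\Theta\big(\sqrt{\delta_0k/m}+k/m\big)\Big)\Big\rceil.\tag{9}$$
*Let $Y=aP_E+U_0(\theta I+bJ)U_0^\top+H$, where $a\in\mathbb R$, $|\theta|\le b+\Theta$ and $\|H\|\le1$. For any invariant noise, $\delta\le\delta_0$ implies $\kappa\ge1/8$.*

*Proof.* Conjugate $Y$ by an independent Haar orthogonal map of $E$. This turns $U_0$ into a uniform frame $U$ of $E$, independent of $Z$. Let $X$ be the resulting leader, and put
$$B:=U^\top XU,\qquad d:=\|(I-UU^\top)X\|_F.$$
Then $B\succeq0$ has rank at most $k$ and trace $k-d^2$. By invariance, $\mathbb Ed^2=\delta k$ and $\mathbb E\langle B,J\rangle=\kappa k$.

Let $M_U:=Z+aP_E+U(\theta I+bJ)U^\top$. Since $\|H\|\le1$,
$$h(M_U)\le\langle X,M_U\rangle+2k.\tag{10}$$

We first rotate the frame inside its span so as to favor $X$. Choose measurably $O_0\in O(2k)$ with $\langle B,O_0JO_0^\top\rangle=\operatorname{tr}B$. This is possible because $B$ has rank at most $k$. Let $O$ be Haar distributed conditionally on $\|O-O_0\|\le\frac14$, and put $U_1:=UO$. Then $U_1U_1^\top=UU^\top$ and
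$$\langle X,U_1JU_1^\top\rangle\ge\tfrac12\operatorname{tr}B.$$

The group $O(2k)$ has a $\frac14$-net of size at most $9^{4k^2}$ in operator norm, so the conditioning event has Haar measure at least $9^{-4k^2}$. Given $Z$, the law of $U_1$ therefore has density at most $9^{4k^2}$ with respect to the uniform law. Apply Fact 4 conditionally on $Z$. It yields a uniform frame $U_2$, independent of $Z$, such that $\varepsilon:=\|U_2-U_1\|_F$ satisfies $\mathbb E\varepsilon^2\le Ck^2/m$.

Replacing $U_1$ by $U_2$ changes each of $U_1U_1^\top$ and $U_1JU_1^\top$ by at most $2\varepsilon$ in Frobenius norm. In particular, it changes $d$ by at most $2\varepsilon$, and so it changes $\langle X,UU^\top\rangle=k-d^2$ by at most $4d\varepsilon+4\varepsilon^2$. Using $h(M_{U_2})\ge\langle X,M_{U_2}\rangle$ and (10),
$$h(M_{U_2})-h(M_U)\ge b\Big(\tfrac12\operatorname{tr}B-\langle B,J\rangle-2\sqrt k\,\varepsilon\Big)-4|\theta|(d\varepsilon+\varepsilon^2)-2k.$$
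The left side is bounded and has mean zero given $Z$. Take expectations, apply Cauchy–Schwarz and divide by $bk$:
$$\kappa\ge\frac{1-\delta}2-\frac2b-C\sqrt{\frac km}-C\frac{|\theta|}b\Big(\sqrt{\frac{\delta k}m}+\frac km\Big).$$
If $\delta\le\delta_0$, the first term is at least $\frac14$. The subtracted terms total at most $\frac18$ when $C_1$ is large and $c_1$ is small. ∎

Decreasing $c_1$ if necessary, we assume $c_1\le\frac14$ and fix a constant $K_0\ge100$ such that
$$b\le K\quad\text{whenever }K\ge K_0\text{ and }\Theta\le6K.\tag{11}$$

### C.2 A cycle which exploits separation

Let $\Pi_i:=\operatorname{span}(u_i,u_i')$ and $v_i^\pm:=(u_i\pm u_i')/\sqrt2$. On $\Pi_i$, write
$$J_i:=u_iu_i^\top-u_i'u_i'^\top,\qquad S_i:=u_iu_i'^\top+u_i'u_i^\top.$$
Split $\{1,\dots,k\}$ into $q=\lceil k/\rho\rceil$ blocks, of sizes between $\rho/4$ and $\rho$.

A *cycle* consists of $2q$ *steps*. Its first pass presents $\sum_{i\in\mathcal B}v_i^+v_i^{+\top}$ for each block $\mathcal B$ in turn. Its second pass does the same with the $v_i^-$. At any time, the current cycle has contributed a matrix $A_i\in\{0,\ v_i^+v_i^{+\top},\ I\}$ to the plane $\Pi_i$.

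A step is *early* if it belongs to the second pass and at most $k/16$ planes have $A_i=I$ before it. The early steps of a cycle cover at least $k/16$ planes.

In the next lemma, the upper sign refers to gains and the lower sign to losses.

**Lemma 4 (One step).** *Let $k\le c_1m$ and let $b$ be given by (9). Suppose $Y$ is block diagonal, equals $(a+\theta)I+bJ_i\pm A_i$ on each $\Pi_i$, and is within operator norm $1$ of $a(P_E-P_V)$ on $V^\perp$. Let $A$ be the next step and $\mathcal B$ its block. Then*
$$\pm\Big(\frac{|\mathcal B|(1-\delta)}2-\langle\bar X,A\rangle\Big)\ge0.$$
*If the step is early, $|\theta|\le b+\Theta$ and $\delta\le\delta_0$, then the left side is at least $|\mathcal B|/(128b)$.*

*Proof.* By (8), $\bar X$ is block diagonal. Let $\pi_i$ be its trace on $\Pi_i$, so that the $\pi_i$ average to $1-\delta$. The planes of $\mathcal B$ have the smallest $A_i$ in the semidefinite order. By (8) and monotonicity of eigenvalues, $\pm(1-\delta-\pi_i)\ge0$ for $i\in\mathcal B$.

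In the first pass, $\bar X$ is diagonal in the basis $(u_i,u_i')$ for $i\in\mathcal B$. Hence $v_i^{+\top}\bar Xv_i^+=\pi_i/2$.

In the second pass, each unfinished plane has $A_i=(I+S_i)/2$. With $\beta:=\sqrt{b^2+1/4}$, property (8) shows that on these planes
$$\bar X=\frac{\pi_i}2I+\frac{\Delta}{2\beta}\Big(bJ_i\pm\frac{S_i}2\Big)$$
for a common $\Delta\ge0$. Hence $v_i^{-\top}\bar Xv_i^-=\pi_i/2\mp\Delta/(4\beta)$. This proves the first claim.

An unfinished plane contributes at most $\Delta$ to $k\kappa$, and a finished plane at most $1$. At an early step, therefore, $\kappa\le\Delta+1/16$. Lemma 3 gives $\Delta\ge1/16$, and $\beta\le2b$. ∎

### C.3 Proof of Theorem 3

Put
$$R_0:=\sqrt{\rho kT},\qquad R_1:=(\rho r)^{1/4}\sqrt{kT},\qquad R_2:=(\rho knT)^{1/3}=(R_0^2n)^{1/3}.$$
It suffices to prove the bounds $\min(\rho T,R_1)$ and $\min(\rho T,R_2)$ separately.

Let $K:=\lfloor T/(4q)\rfloor$. If $K<K_0$, then $\rho T\lesssim k$, and Proposition 1 already gives regret $\gtrsim\rho T$. So assume $K\ge K_0$. Then $Kk\asymp\rho T$ and $R_0\gtrsim k$.

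**The sequence.** We use one construction in two settings:

- (I) $m=n$ and $\eta=\frac12$, when $k\le c_1n$.
- (II) $m=r$ and $\eta\in(0,\frac12]$, when $k\le c_1r$. Here $q=1$.

Take $\Theta=2\eta K$ and $b$ as in (9). First make $2b$ passes over the blocks, with gains $\sum_{i\in\mathcal B}u_iu_i^\top$. Then run $K$ cycles, adding the background $(\frac12-\eta)(P_E-P_V)$ to each step. By (11), this takes at most $T$ rounds, and the remaining gains are zero. All gains lie in $\mathcal G_r$ and have rank at most $r$.

Compare the learner with $\operatorname{span}(u_1,\dots,u_k)$. This subspace collects the whole gain in the initial passes, and $|\mathcal B|/2$ at each step.

After $j$ complete cycles, the cumulative matrix has the form required by Lemma 4, with $a+\theta=j+b$. In setting (I), $a=0$. In setting (II), $a$ equals $(\frac12-\eta)$ times $2j$ or $2j+1$. In both, $|\theta|\le b+\Theta$.

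The learner earns at most $(\frac12-\eta)\delta|\mathcal B|$ from the background, since the background vanishes in (I) and $|\mathcal B|=k$ in (II). By Lemma 4, every step costs regret at least $\eta\delta|\mathcal B|\ge0$. An early step costs at least $|\mathcal B|\min\{\eta\delta_0,1/(128b)\}$, as one sees by distinguishing $\delta>\delta_0$ from $\delta\le\delta_0$. Therefore
$$\mathrm{Reg}\gtrsim Kk\min\{\eta\delta_0,1/b\}.\tag{12}$$

**The term $R_1$.** If $k>c_1r$, then $R_1\asymp R_0$ and Proposition 1 applies. Otherwise use setting (II), with
$$\delta_0=\tfrac12,\qquad\eta=\tfrac12\min\{1,(r/k)^{1/4}K^{-1/2}\}.$$
Then $b\lesssim1+\eta K\sqrt{k/r}\lesssim1/\eta$. So (12) gives $\mathrm{Reg}\gtrsim Kk\eta\asymp\min(\rho T,R_1)$.

**The term $R_2$.** If $k>c_1n$ or $n\le R_0$, then $R_2\lesssim R_0$ and Proposition 1 applies. Otherwise $R_2\le n$, and we use setting (I) with
$$\delta_0=\tfrac12\min\{1,(n/(kK^2))^{1/3}\}.$$
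Then $K\sqrt{\delta_0k/n}\le1/\delta_0$, so $b\lesssim1/\delta_0+Kk/n$. Now (12) gives $\mathrm{Reg}\gtrsim\min\{Kk\delta_0,n\}\gtrsim\min(\rho T,R_2)$. ∎

### C.4 Proof of Theorem 4(B)

With losses, a time-varying noise could push the leader out of $V$ just when $V$ is about to be hit. We prevent this by randomizing the schedule.

Let $\epsilon:=r/(16n)$, $T':=\lfloor T/2\rfloor$ and $K:=\epsilon T'$. If $K<K_0$ or $k>c_1n$, Proposition 1 suffices. Otherwise $K\asymp\tau$, and we take
$$E=\mathbb R^n,\qquad\delta_0=\tfrac12,\qquad\eta=\tfrac12\min\{1,(n/k)^{1/4}K^{-1/2}\},\qquad\Theta=11\eta K.$$
The integer $b$ in (9) satisfies $b\le K$ and $b\lesssim1/\eta$.

**The sequence.** First make $2b$ passes with losses $\sum_{i\in\mathcal B}u_i'u_i'^\top$. These take $2bq\le T'$ rounds and cost the comparator $\operatorname{span}(u_1,\dots,u_k)$ nothing.

Split an orthonormal basis of $V^\perp$ into *outer blocks* of sizes between $r/8$ and $r$, to be visited cyclically. In each of the next $T'$ rounds, let $\mathcal B$ be the block of the next step and $\mathcal B'$ the next outer block. The loss is:

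- the next step, with probability $\epsilon k/|\mathcal B|\le\frac14$;
- the projector onto $\mathcal B'$, with probability $\epsilon(\frac12+\eta)(n-2k)/|\mathcal B'|\le\frac12$;
- zero otherwise.

**One round.** Condition on the past, with $j$ cycles and $j'$ outer passes completed. Lemma 4 applies with $a=-j'$ and $\theta=j'-j-b$. The directions of $\mathcal B'$ have the smallest cumulative loss in $V^\perp$. By (8), each of them has weight at least $\delta k/(n-2k)$ under $\bar X$. The learner's expected loss is therefore at least
$$\epsilon k\,\frac{1-\delta}2+\epsilon k\Big(\frac12+\eta\Big)\delta=\frac{\epsilon k}2+\epsilon k\eta\delta,$$
while the comparator's is $\epsilon k/2$.

Call a round *good* if the next step is early and $|\theta|\le b+\Theta$. This depends only on the past. By the second part of Lemma 4, a good round costs expected regret $\gtrsim\epsilon k\min(\eta,1/b)\gtrsim\eta\,\epsilon k$. Also, $\epsilon k$ is the conditional expectation of the number of planes hit in a round. Hence
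$$\mathbb E\,\mathrm{Reg}\gtrsim\eta\ \mathbb E\big[\text{number of planes hit in good rounds, with multiplicity}\big].\tag{13}$$

**Counting good rounds.** Let $\ell_V$ be the total trace of the steps so far divided by $2k$. Let $\ell_{\rm out}$ be the total trace of the outer losses divided by $n-2k$. Then $j=\lfloor\ell_V\rfloor$ and $j'=\lfloor\ell_{\rm out}\rfloor$.

The increments of these two processes have conditional means $\epsilon/2$ and $\epsilon(\frac12+\eta)$. Their conditional second moments are at most $\epsilon/4$ and $\epsilon$. By Kolmogorov's maximal inequality for martingales, with probability at least $\frac12$ both processes stay within $2\sqrt K$ of their means throughout.

On that event, since $\sqrt K\le2\eta K$, we always have
$$|\theta|\le b+\eta K+4\sqrt K+1\le b+\Theta.$$
Moreover, at least $K/2-2\sqrt K-1\ge K/4$ cycles are completed. Each contributes at least $k/16$ to the count in (13). Thus $\mathbb E\,\mathrm{Reg}\gtrsim\eta Kk\asymp R^-$, and some fixed sequence attains this bound. ∎
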